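# A Dimension-Free Price for Bayes-Optimal In-Context Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bayes predictor makes the best use of a context of $m$ examples, but it can be intractable. We ask how many examples an efficient learner needs to predict equally well, for the same task family and the same input distribution. For tasks with $N$ independent Boolean or Gaussian parameters we give a bound that does not involve $N$. It depends on $m$ and on the degree $d$ of the expected label as a polynomial in the parameters.

- **$m$ bits see only $O(m)$ features.** Any family of degree-$d$ polynomials, however large, splits into boundedly many multilinear models in $O(m)$ polynomial features and a remainder that no $m$ bits of information can predict. The splitting is computable in polynomial time.
- **The price is $m^{\lceil d/2\rceil}$.** For every input distribution and every fixed accuracy, a polynomial-time learner with $O(m^{\lceil d/2\rceil}\log m)$ examples matches the squared loss of the Bayes predictor with $m$ examples. In time $\mathrm{poly}(N)\cdot m^{O(\ell)}$, it suffices to have $O(\ell(m/\ell)^{\lceil d/2\rceil}\log m)$ examples. At degree two the price is only a logarithmic factor.
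- **For even $d$ the exponents are optimal,** along the whole tradeoff, under the sparse parity hypothesis. Learners that are linear in the labels pay exactly the exponent $d$, unconditionally.

So for even degree, no task family with these priors has a larger statistical–computational gap, in the exponent, than noisy sparse parity. The price is also polynomial in $m$, at fixed accuracy, for perceptrons and for random neural networks of bounded sensitivity and any width.

## 1 Introduction

In the Bayesian account of in-context learning, a model predicts by the posterior of its task prior. Li [Li26] showed that evaluating this posterior on every context is a counting problem, and that regression learns any $\kappa$-local family with $N$ parameters from about $N^\kappa$ examples.

This leaves open what an efficient learner loses on typical episodes. Guarantees in terms of $N$ do not answer the question. A teacher with a billion parameters may be predictable from a thousand examples, because the input distribution probes only part of it. The Bayes predictor exploits all such structure automatically. We therefore use its learning curve as the benchmark, instance by instance:

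*If the Bayes predictor reaches some loss from $m$ examples, how many examples does a polynomial-time learner need to reach it?*

### 1.1 The model

A task $w$ is uniform in $\{\pm1\}^N$ or standard Gaussian in $\mathbb R^N$. Inputs $x$ come from an arbitrary distribution, unknown to the learner. The label $y$ has conditional mean $f_x(w)$, and $\mathbb Ey^4\le1$. The family has *degree $d$* if every $f_x$ is a polynomial of degree at most $d$ in $w$, whose coefficients the learner can compute from $x$. The dependence on $x$ is unrestricted.

The $\kappa$-local families of [Li26] have degree $\kappa$. Matrix factorization of any rank and phase retrieval have degree 2, and linear networks of depth $d$ have degree $d$. In these last examples a label may depend on all the parameters.

We write $\mathcal L^*_m$ for the squared loss of the Bayes predictor with $m$ examples. For binary labels, such a context holds at most $m$ bits of information about $w$. Our upper bounds use nothing else about it.

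### 1.2 Results

The first theorem removes the dimension. Throughout, $C_d$ denotes a constant that depends only on $d$.

**Theorem A (Structure; Theorem 3.4).** *Let $P$ be a vector of any number of polynomials of degree at most $d$ in $w$. Let $m\ge1$, $0<\varepsilon<1$ and $K=(2/\varepsilon)^{C_d}$. One can compute in polynomial time a decomposition*
$$P=\mathbb EP+\sum_{k\le K}X_k(z_{k,1},\dots,z_{k,q_k})+Q$$
*with the following properties.*

1. *Each $X_k$ is multilinear, of order $q_k\le d$ and Frobenius norm at most $\|P\|_2$. Its arguments are independent vectors of at most $Km$ orthonormal polynomial features.*
2. *Every random variable $S$ with at most $m$ bits of information about the task has $\|\mathbb E[Q\mid S]\|_2\le\varepsilon\|P\|_2$.*

The features do not depend on $S$, and in general they must be nonlinear. For example, let $P=Wu/\sqrt D$ with Gaussian $W\in\mathbb R^{m\times D}$ and $u\in\mathbb R^D$. Then $O(m)$ bits describe $P$ well, but no linear projection of $(W,u)$ of dimension $o(D)$ predicts it. The linear dependence on $m$ is best possible, and the next theorem needs it.

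**Theorem B (The price of Bayes-optimality; Theorem 4.3).** *Let $1\le\ell\le m$. For every family of degree $d$ there is an in-context learner that uses*
$$(2/\varepsilon)^{C_d}\cdot\ell\,(m/\ell)^{\lceil d/2\rceil}\log(2m)$$
*examples and time $\mathrm{poly}(N^d)\cdot(2m/\varepsilon)^{C_d\ell}$. On every input distribution, its squared loss exceeds that of any predictor holding $m$ bits of information about the task by at most $\varepsilon$. For binary labels its loss is therefore at most $\mathcal L_m^*+\varepsilon$.*

The competitor may obtain its bits in any way, for example by chosen queries or from a description of the task. For local families the guarantee also holds for the classification risk of [Li26] (Corollary 4.4).

**Theorem C (Optimality; Theorem 5.1 and Proposition 6.1).**

1. *Under the sparse parity hypothesis, for even $d$ and $\ell=m^\beta$ with $0\le\beta<1$, the exponent $\beta+(1-\beta)d/2$ of $m$ in Theorem B cannot be lowered.*
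2. *For binary labels and small fixed $\varepsilon$, a learner that is linear in the labels reaches $\mathcal L_m^*+\varepsilon$ from $O(m^d)$ examples. For some families every such learner needs $\Omega(m^d)$.*

For even $d$, this gives the following worst-case prices.

| Learner | Examples needed to match $\mathcal L_m^*$ |
|---|---|
| Bayes predictor | $m$ |
| Time $\mathrm{poly}(N)\cdot m^{O(m^\beta)}$ | $m^{\beta+(1-\beta)d/2+o(1)}$ |
| Polynomial time | $m^{d/2+o(1)}$ |
| Linear in the labels | $\Theta(m^d)$ |

For odd $d\ge3$ we do not close the gap: the polynomial-time exponent lies between $d/2$ and $(d+1)/2$. The constants are large, with $C_d=2^{O(d^2)}$.

### 1.3 Techniques

**Predictable tensors are heavy.** After decoupling, $P$ is a tensor with one leg for the data and one for each independent block of parameters. Call a set of legs *heavy* if a constant share of the tensor has rank $O(m)$ across it. We show that if $m$ bits predict the tensor, then every parameter leg lies in a heavy set.

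**Uncrossing.** Heavy sets may overlap, and the corresponding projections need not commute, whereas a multilinear model needs a partition of the legs. We prove an inequality for singular values that resolves an overlap. Either a difference or the union of the two sets is heavy, or one of them splits into two heavy parts. Ranks grow only by a constant factor, so an energy argument of bounded depth gives Theorem A.

**A convex lift.** We encode each feature vector in $\ell$ tensor copies of a unit vector. Multilinear forms then become linear functions of a positive semidefinite matrix. One linear constraint, computed from the inputs of the context, controls generalization for every input distribution.

### 1.4 What is new

The main contribution is Theorem A, with its consequence that the price is bounded in terms of $m$ alone. To our knowledge, earlier algorithms with exponent $d/2$ are analyzed for particular models and in terms of the ambient dimension.

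Several ingredients are adapted from other work. The case $d=1$ of Lemma 3.1 is the entropic proof of Chang's lemma [Cha02, IMR14]. Its general case uses the telescoping device of Colomer and Winter [CW23]. Lemma 3.2 is a rank analogue of weak monotonicity and strong subadditivity of quantum entropy, and its matrix estimate is essentially that of Lin, Kim and Hsieh [LKH23]. The lift is a version of the Kikuchi and bosonic hierarchies [WEM19, Has20], reweighted in the spirit of [FSSS11, HKM23]. The lower bounds and Proposition 6.1 use standard arguments.

### 1.5 Organization

Section 2 gives definitions. Section 3 proves the structure theorem, Section 4 builds the learner, and Section 5 gives lower bounds. Section 6 treats regression and neural networks. Sections 7 and 8 cover related work and open problems. Complete proofs are in the appendices.

**AI disclosure.** This paper was written by an AI model. The proofs have not been machine-checked.

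## 2 Preliminaries

We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|Z\|_2=(\mathbb E|Z|^2)^{1/2}$. From here on information is measured in nats, which only strengthens the statements above. Running times count real arithmetic operations, with eigendecompositions at polynomial cost. The parameters $m$ and $\ell$ are positive integers, and $0<\varepsilon<1$.

### 2.1 Task families

**Definition 2.1 (Episodes and advice).** The task $w$ is uniform in $\{\pm1\}^N$ or standard Gaussian. Given $w$, examples $(x,y)$ are independent and identically distributed. The input $x$ is independent of $w$, $\mathbb E[y\mid w,x]=f_x(w)$, and $\mathbb Ey^4\le1$. An *in-context learner* maps a context of examples and a fresh input $x$ to a prediction $\hat y$. Its *loss* is $\mathbb E(y-\hat y)^2$.

An *$m$-advice* is a random variable $S$ with $I(S;w)\le m$ that is independent of the examples given $w$. Its loss is $\mathcal L(S)=\mathbb E(y-\mathbb E[y\mid S,x])^2$.

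If $S$ is a separate context of $m$ examples of the same task, then $\mathcal L(S)=\mathcal L_m^*$. For labels in $\{\pm1\}$ this $S$ is an $m$-advice. For additive Gaussian noise of variance $s^2$, its information is at most $\frac m2\ln(1+s^{-2})$.

**Definition 2.2 (Surrogates).** A *degree-$d$ surrogate with error $\Delta$* is a family of polynomials $\tilde f_x$ of degree at most $d$ with $\mathbb E(f_x(w)-\tilde f_x(w))^2\le\Delta$. The learner receives the Fourier or Hermite coefficients of $\tilde f_x$ together with $x$. A family of degree $d$ has $\Delta=0$.

### 2.2 Tensors

Let $R\in V_0\otimes V_1\otimes\dots\otimes V_p$, where the $V_j$ are Euclidean spaces. For a set $J$ of legs, let $V_J=\bigotimes_{j\in J}V_j$. Let $R_J$ be $R$ viewed as a matrix with rows indexed by $V_J$, and let $\operatorname{rank}_J(R)$ be its rank. Define
$$h_J^r(R)=\max\{|ER|: E\text{ an orthogonal projection on }V_J\text{ of rank at most }r\}.$$
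Thus $h_J^r(R)^2$ is the sum of the $r$ largest eigenvalues of $R_JR_J^\top$. Three facts are immediate.

- **(H1)** $h_J^r$ is a norm, and $h_J^r(R)\le|R|$.
- **(H2)** $h_J^r=h_{J^c}^r$, where the complement is taken in $\{0,\dots,p\}$.
- **(H3)** A contraction acting only on legs in $J$, or only on legs outside $J$, increases neither $h_J^r$ nor $\operatorname{rank}_J$.

Let $g_1,\dots,g_p$ be independent vectors in $V_1,\dots,V_p$, with independent uniform sign entries or standard Gaussian entries. Contracting them with $R$ gives a vector $R(g)\in V_0$ with $\|R(g)\|_2=|R|$.

**Definition 2.3 (Predictability).** $\|R\|_{(m)}=\sup\|\mathbb E[R(g)\mid S]\|_2$, over all $S$ with $I(S;g)\le m$. This is a seminorm.

**Definition 2.4 (Patterns).** A *pattern* $\mathcal B$ is a family of disjoint nonempty subsets of $[p]$, called blocks. It is *complete* if the blocks cover $[p]$. The tensor $R$ is *$(\mathcal B,r)$-structured* if $\operatorname{rank}_b(R)\le r$ for all $b\in\mathcal B$. A set $J$ *crosses* a block $b$ if $b\cap J$ and $b\setminus J$ are both nonempty.

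### 2.3 Imported results

**Imported Theorem 2.5 (Standard inequalities).**

(a) *Golden–Thompson.* For symmetric matrices, $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$.

(b) *Contraction* [SSBD14, Lemma 26.9]. For 1-Lipschitz functions $\varphi_i$, uniform signs $\sigma_i$ and a bounded set $U\subseteq\mathbb R^n$, we have $\mathbb E\sup_{u\in U}\sum_i\sigma_i\varphi_i(u_i)\le\mathbb E\sup_{u\in U}\sum_i\sigma_iu_i$.

(c) *Hypercontractivity* [O'D14]. Under either prior, a polynomial $F$ of degree at most $d$ has $\|F\|_q\le(q-1)^{d/2}\|F\|_2$ for $q\ge2$.

(d) *Peres's theorem* [O'D14, Section 5.5]. A $\pm1$-valued halfspace on the cube has Fourier weight $O(d^{-1/2})$ above degree $d$.

**Imported Theorem 2.6 ([Li26, Theorem 3.3]).** *Suppose $w$ is uniform on $N$ bits, and the labels are binary functions of $(w,x)$ flipped independently with probability $\eta<1/2$. Then the Bayes classification risk satisfies*
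$$R_m^*\le\eta+\frac{(1-2\eta)N}{(1-\mathrm h(\eta))(m+1)},$$
*where $\mathrm h$ is the binary entropy.*

### 2.4 Hypothesis

In the family $\mathsf{PAR}_{d,\eta}$, the task is Boolean and $x$ is a uniform $d$-subset of $[N]$. The label is $\prod_{i\in x}w_i$, flipped with probability $\eta$.

**Hypothesis 2.7 (Sparse parity).** Fix $d\ge2$, $0<\eta<1/2$, $0\le\beta<1$ and $\gamma>0$. Every algorithm running in time $N^{O(N^\beta)}$ has advantage $o(1)$ in distinguishing $\lceil N^{\beta+(1-\beta)d/2-\gamma}\rceil$ examples of $\mathsf{PAR}_{d,\eta}$ from examples with independent uniform labels.

The case $\beta=0$ is the usual sparse LPN assumption, which goes back to [Ale03]. The general case agrees with the sum-of-squares lower bounds of [KMOW17]. Only Theorem 5.1(c) uses this hypothesis.

## 3 The structure of what can be predicted

This section proves Theorem A. We find heavy sets, resolve their overlaps, and iterate.

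### 3.1 Predictable tensors are heavy

**Lemma 3.1 (Inverse lemma).** *Let $|R|\le1$, let $j\in[p]$, and let $r\ge1$ be an integer. Then*
$$\|R\|_{(m)}^2\le3^p\Big(\max_{j\in J\subseteq[p]}h_J^r(R)^2+\sqrt{2m/r}\Big).$$

*Proof sketch.* Reveal all the vectors except $g_j$. The posterior mean of $g_j$ has expected squared length at most $2m$. Its effect on $R(g)$ is a sum of terms, each linear in one matrix $R_JR_J^\top$. We bound the top $r$ eigenvalues in trace norm and the others in Frobenius norm (Appendix A). □

### 3.2 Uncrossing

Suppose $\operatorname{rank}_b(R)\le r_0$. Fix $\delta>0$ and a split $b=A\sqcup B$ into nonempty parts. Write an orthonormal basis of the column space of $R_b$ as matrices $\alpha_s\in V_A\otimes V_B$. Let $E_A$ and $E_B$ be the spectral projections of
$$\sum_s\alpha_s\alpha_s^\top\qquad\text{and}\qquad\sum_s\alpha_s^\top\alpha_s\tag{1}$$
for the eigenvalues above $\delta^2$. Both matrices have trace at most $r_0$, so both projections have rank at most $r_0/\delta^2$.

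**Lemma 3.2 (Uncrossing).** *Let $|R|\le1$, and let $J\subseteq[p]$ cross $b$, with $J\not\subseteq b$. Put $A=b\setminus J$ and $B=b\cap J$. Then for every $r$,*
$$h_J^r(R)\le h_{J\setminus b}^r(R)+h_{J\cup b}^r(R)+|E_AE_BR|+2\delta.$$

*Proof sketch.* Split $R$ into $E_AE_BR$, $(I-E_A)R$ and $E_A(I-E_B)R$. In the second part, low-rank mass across $J$ must already be present across $J\setminus b$. The third part is treated in the same way, using the complement of $J$ (Appendix A). □

### 3.3 The decomposition

**Lemma 3.3 (Tensor decomposition).** *Let $|R|\le1$ and $K=(2/\varepsilon)^{C_p}$. In time polynomial in $K$ and the size of $R$, one can compute at most $K$ tensors $R_k$ such that $\|R-\sum_kR_k\|_{(m)}\le\varepsilon$. Each $R_k$ has norm at most 1 and is $(\mathcal B_k,Km)$-structured for a complete pattern $\mathcal B_k$.*

*Proof sketch.* Take a structured tensor with an uncovered leg. While it is predictable, Lemmas 3.1 and 3.2 let us remove a piece whose pattern covers more legs or splits a block. Each removal lowers the norm. We recurse on the pieces, to depth at most $p^2$ (Appendix A). □

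For the Boolean prior put $g=w$. For the Gaussian prior we enlarge the probability space and write $w=(g_1+\dots+g_L)/\sqrt L$, with independent standard Gaussian vectors $g_c$ and $L=\lceil2d^2/\varepsilon^2\rceil$. Given $w$, we take $g$ independent of everything else, so that $I(S;g)=I(S;w)$.

**Theorem 3.4 (Structure theorem).** *Let $P(w)\in\mathbb R^n$ have degree at most $d$. There is an integer $K\le(2/\varepsilon)^{C_d}$, depending only on $d$ and $\varepsilon$, such that one can compute in time $\mathrm{poly}(n,N^d,K,m^d)$ a decomposition*
$$P=\mathbb EP+\sum_{k\le K}X_k(z_{k,1},\dots,z_{k,q_k})+Q,\qquad 1\le q_k\le d,$$
*with the following properties.*

*(a) Each $X_k$ is a multilinear map to $\mathbb R^n$ with $|X_k|\le\|P\|_2$.*

*(b) For each $k$, the vectors $z_{k,1},\dots,z_{k,q_k}\in\mathbb R^{Km}$ are independent. Their coordinates are polynomials in $g$, and each of them satisfies $\mathbb Ezz^\top\preceq I$.*

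*(c) $\|\mathbb E[Q\mid S]\|_2\le\varepsilon\|P\|_2$ whenever $I(S;g)\le m$.*

*Proof sketch.* Divide $g$ into $L$ independent parts. Up to a small error, $P-\mathbb EP$ is a sum of boundedly many forms that are multilinear in distinct parts. Apply Lemma 3.3 to each of them (Appendix A). □

## 4 Efficient in-context learning

This section turns the decomposition into a convex program.

### 4.1 The lift

**Lemma 4.1 (Lift).** *Let $1\le\ell\le M$ and $q\ge1$. To each $q$-linear form $X$ on $\mathbb R^M$ one can assign an explicit symmetric matrix $H(X)$ of order $(M+2)^{q\ell}$, and to each $z\in(\mathbb R^M)^q$ a matrix $W(z)\succeq0$, such that*
$$\operatorname{tr}(H(X)W(z))=X(z).$$
*If $z_1,\dots,z_q$ are independent and $\mathbb Ez_bz_b^\top\preceq I$ for all $b$, then*
$$\mathbb E\operatorname{tr}W(z)\le2^q,\qquad\mathbb E\operatorname{tr}(H(X)^2W(z))\le5^q(M/\ell)^{\lceil q/2\rceil}|X|^2.$$

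*Proof sketch.* A coordinate of $z_b$ can be read from $\ell$ tensor copies by an operator or by its transpose. One has second moment $O(1)$ and the other $O(M/\ell)$. We use each on half of the arguments (Appendix B). □

### 4.2 The learner

The learner receives $2n-1$ examples and a query, and proceeds as follows.

1. It lists the $2n$ inputs, including the query, in random order as $x_1,\dots,x_{2n}$. It applies Theorem 3.4, with accuracy $\varepsilon/16$, to $P=(\tilde f_{x_i})_{i\le2n}$.
2. It sets $M=Km$, $c_i=\mathbb E_w\tilde f_{x_i}(w)$ and $H_i=\bigoplus_kH(X_{k,i})$, where $X_{k,i}$ is coordinate $i$ of $X_k$.
3. It forms the convex set
$$\mathcal W=\Big\{W\succeq0:\ \frac{\operatorname{tr}W}{\tau}+\frac1{2n\nu}\sum_{i\le2n}\operatorname{tr}(H_i^2W)\le1\Big\},\tag{2}$$
where $\tau=2^dK(16/\varepsilon)^2$ and $\nu=4\cdot5^dK(M/\ell)^{\lceil d/2\rceil}(16/\varepsilon)^2$. A matrix $W$ predicts $u_i(W)=c_i+\operatorname{tr}(H_iW)$ on $x_i$.
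4. It finds $\hat W\in\mathcal W$ that minimizes, within $\varepsilon/8$, the average loss on the first $n$ examples of the original context. It outputs the prediction $\hat u$ of $\hat W$ on the query.

**Theorem 4.2 (Competing with advice).** *Let $\tilde f_x$ be polynomials of degree at most $d$ with $\mathbb E\tilde f_x(w)^2\le4$. Let $\varphi(u,y)\ge0$ be an efficiently computable loss that is convex and 1-Lipschitz in $u$. Let $1\le\ell\le m$. For some*
$$n\le(2/\varepsilon)^{C_d}\,\ell\,(m/\ell)^{\lceil d/2\rceil}\log(2m),\tag{3}$$
*the learner runs in time $\mathrm{poly}(N^d)(2m/\varepsilon)^{C_d\ell}$. For every input distribution and every $m$-advice $S$, it satisfies*
$$\mathbb E\varphi(\hat u,y)\le\mathbb E\varphi(\pi_S(x),y)+\varepsilon,\qquad\text{where }\pi_S(x)=\mathbb E[\tilde f_x(w)\mid S,x].$$

*Proof sketch.* The posterior mean of the lifted features usually lies in $\mathcal W$. By Theorem 3.4(c), its predictions are close to $\pi_S$. Constraint (2) bounds the Rademacher complexity of $\mathcal W$ (Appendix B). □

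**Theorem 4.3 (The price of Bayes-optimality).** *Suppose a task family has a degree-$d$ surrogate with error $\Delta$. There is a learner with the sample and time bounds of Theorem 4.2, for a larger $C_d$, whose loss is at most*
$$\mathcal L(S)+\Delta+\varepsilon$$
*for every input distribution and every $m$-advice $S$.*

*Proof sketch.* Clip the labels and apply Theorem 4.2 to a Huber loss (Appendix B). □

**Corollary 4.4 (Classification risk of local families).** *For a $\kappa$-local family in the sense of [Li26], with or without label noise, some learner has classification risk at most $R_m^*+\varepsilon$ on every input distribution. Its sample and time bounds are those of Theorem 4.3 with $d=\kappa$.*

*Proof sketch.* A context of $m$ examples touches at most $\kappa m$ parameters. We compete, in absolute loss, with the best classifier that knows them (Appendix B). □

This replaces the $N^\kappa$ examples of [Li26, Theorem 5.5] by $O(m^{\lceil\kappa/2\rceil}\log m)$. It also gives a time–sample tradeoff of the kind requested in Open Problem 3 there, for all input distributions.

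## 5 Lower bounds

One family of degree $d$ gives all the lower bounds.

**Theorem 5.1 (Noisy parity).** *Consider $\mathsf{PAR}_{d,\eta}$, and put $\theta=1-2\eta$.*

*(a) For every $\varepsilon$ there is a constant $C$ with $\mathcal L^*_{CN}\le1-\theta^2+\varepsilon$.*

*(b) A learner with $n$ examples whose prediction is affine in the labels, with coefficients depending arbitrarily on the inputs, has loss at least $1-n/\binom Nd$.*

*(c) Under Hypothesis 2.7, a learner with time $N^{O(N^\beta)}$ and fewer than $N^{\beta+(1-\beta)d/2-\gamma}$ examples has loss at least $1-o(1)$.*

*Proof sketch.* Part (a) follows from Imported Theorem 2.6, part (b) from the orthogonality of parities, and part (c) by testing the prediction against the last label (Appendix C). □

Here $m=CN$, so these exponents of $N$ are exponents of $m$. For even $d$, part (c) matches (3) at $\ell=\lceil m^\beta\rceil$.

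## 6 Consequences for transformers and neural networks

### 6.1 Regression in context

Transformers can carry out gradient descent for least squares on their context [vONR+23]. That algorithm also has a dimension-free price, with the larger exponent $d$.

**Proposition 6.1 (Regression).** *For a family of degree $d$ with labels in $\{\pm1\}$, one pass of averaged gradient descent on the coefficient vectors of the $f_x$ has loss at most $\mathcal L_m^*+\varepsilon$ from $\lceil16(2+4m/d)^d/\varepsilon^2\rceil$ examples. Its prediction is linear in the labels.*

*Proof sketch.* By hypercontractivity, the Bayes predictor is a linear predictor of expected squared norm at most $(2+4m/d)^d$ (Appendix C). □

### 6.2 Families of unbounded degree

Let $f_x^{=j}$ be the part of $f_x$ of degree $j$. The *sensitivity* of a family is $\mathbb E_x\sum_jj\|f_x^{=j}\|_2^2$. For the Boolean prior this is the mean total influence. For the Gaussian prior it is $\mathbb E|\nabla_wf_x(w)|^2$, the mean diagonal of the neural tangent kernel. For ReLU networks of constant depth, with the usual scaling and normalized inputs, it is bounded independently of the widths [HN20].

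**Corollary 6.2 (Polynomial price).** *Fix $\varepsilon$, and suppose $f_x(w)$ can be evaluated in polynomial time. In each case below, a polynomial-time learner with $O(m^c)$ examples has loss at most $\mathcal L(S)+\varepsilon$, for every input distribution and every $m$-advice $S$.*

*(a) The sensitivity is at most a constant $s$, and $c=O(1+s/\varepsilon)$.*

*(b) The prior is Boolean, each $f_x$ is a halfspace in $w$, and $c=O(1/\varepsilon^2)$.*

*Proof sketch.* Truncate the expansion of $f_x$ and estimate its coefficients by sampling tasks from the prior (Appendix C). □

Part (b) covers the binarized perceptrons and literal disjunctions of [Li26], at every sparsity.

## 7 Related work

**Time–sample tradeoffs.** The exponent $d/2$ is known for tensor completion under uniform sampling [BM16], and an analogous exponent governs Gaussian single-index models [DPLB24]. Subexponential tradeoffs are known for refuting random constraint satisfaction problems [RRS17] and for tensor PCA [WEM19, Has20]. Refutation on arbitrary hypergraphs, including odd arity, is treated in [AGK21, GKM22, HKM23]. For local families our reduction to $O(m)$ features is elementary, so Corollary 4.4 is close to those results. Theorem A is needed when labels depend on many parameters.

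**Structure of polynomials and of low-information measures.** Regularity lemmas express a given collection of Gaussian polynomials through inner polynomials that behave like independent Gaussians [Kan17, DS14, Jon26]. The number of inner polynomials must grow with the collection. Theorem A describes only the predictable part, and so its size is independent of the collection. Latała's moment estimates [Lat06] also involve all partitions of the legs, but concern one polynomial at a time. Eldan [Eld18] decomposes measures of low gradient complexity into approximate product measures.

**Random networks.** Daniely, Srebro and Vardi [DSV23] learn random networks of constant depth under arbitrary input distributions, with sample bounds that grow with the size of the network. The sample bound of Corollary 6.2 depends on the Bayes benchmark instead.

## 8 Open problems

**Open Problem 1 (Odd degree).** Is the exponent $d/2$ for odd $d\ge3$? Only the pieces of Theorem 3.4 with $q_k=d$ exceed it, and their features are linear.

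**Open Problem 2 (Classification).** Does Corollary 4.4 hold for all families of degree $d$? Matching the Bayes squared loss does not by itself imply matching the Bayes classification risk.

**Open Problem 3 (Constants).** Can $C_d$ be polynomial in $d$? Can the logarithm be removed at degree two?

## A Proofs for Section 3

Each numbered step is a claim or a construction, followed by its justification.

### A.1 Proof of Lemma 3.1

Fix $S$ with $I(S;g)\le m$. Let $g'=(g_k)_{k\ne j}$, and write $R(g)=Y(g')g_j$ for a matrix $Y(g')$. Put
$$G=Y^\top Y,\qquad u=\mathbb E[g_j\mid S,g'],\qquad C=\mathbb E[uu^\top\mid g'].$$

**⟨1⟩1.** $\|\mathbb E[R(g)\mid S]\|_2^2\le\mathbb E\operatorname{tr}(GC)$.

PROOF: $\mathbb E[R(g)\mid S]=\mathbb E[Yu\mid S]$. Apply Jensen's inequality.

**⟨1⟩2.** $0\preceq C\preceq I$ and $\mathbb E|C|^2\le2m$.

PROOF: Jensen's inequality gives $C\preceq\mathbb E[g_jg_j^\top\mid g']=I$. For every $t$ we have $\mathbb Ee^{\langle t,g_j\rangle}\le e^{|t|^2/2}$. By the variational formula for relative entropy, a law with mean $u$ therefore has relative entropy at least $|u|^2/2$ with respect to the law of $g_j$. Hence
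$$\mathbb E|u|^2\le2I(S,g';g_j)=2I(S;g_j\mid g')\le2m.$$
Finally, $|C|^2\le\operatorname{tr}C$ and $\mathbb E\operatorname{tr}C=\mathbb E|u|^2$.

**⟨1⟩3.** For $T\subseteq[p]\setminus\{j\}$ and an operator $\rho$ on $V_{T\cup\{j\}}$, define the partial trace
$$G_T[\rho]=\operatorname{tr}_T\Big(\rho\cdot\Big(\bigotimes_{k\in T}(g_kg_k^\top-I)\otimes I\Big)\Big).$$
With $\rho_J=R_JR_J^\top$, we have $G=\sum_TG_T[\rho_{T\cup\{j\}}]$.

PROOF: $G$ is the partial trace of $\rho_{[p]}$ against $\bigotimes_{k\ne j}g_kg_k^\top$. Expand each factor as $I+(g_kg_k^\top-I)$. An identity factor traces out its leg.

**⟨1⟩4.** For fixed $\rho\succeq0$,
$$\mathbb E\operatorname{tr}(G_T[\rho]C)\le2^{|T|}\min\{\operatorname{tr}\rho,\ \sqrt{2m}\,|\rho|\}.$$

PROOF: Expanding the differences writes $G_T[\rho]$ as a signed sum of $2^{|T|}$ positive semidefinite matrices, each of expected trace $\operatorname{tr}\rho$. Since $0\preceq C\preceq I$, the first bound follows.

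For both distributions and every matrix $B$, we have $\mathbb E\langle B,g_kg_k^\top-I\rangle^2\le2|B|^2$. Second-moment operators of independent factors tensorize. Applying this to each entry of $G_T[\rho]$ gives $\mathbb E|G_T[\rho]|^2\le2^{|T|}|\rho|^2$. The second bound follows from Cauchy–Schwarz and ⟨1⟩2.

**⟨1⟩5.** Q.E.D.

PROOF: For each $J\ni j$, split $\rho_J$ into the part on its $r$ largest eigenvalues and the rest. The first part has trace $h_J^r(R)^2$. The rest has trace at most 1 and eigenvalues at most $1/r$, so its Frobenius norm is at most $r^{-1/2}$. Apply the first bound of ⟨1⟩4 to the first part and the second bound to the rest. Then sum, using $\sum_T2^{|T|}=3^{p-1}$. □

### A.2 Proof of Lemma 3.2

**⟨1⟩1.** Let $A,B,C,D$ be any partition of the legs. Let $R'=\sum_s\alpha'_s\otimes\gamma_s$, with matrices $\alpha_s'\in V_A\otimes V_B$ and $\gamma_s\in V_C\otimes V_D$. If $\sum_s\alpha'_s\alpha_s'^\top\preceq\delta^2I$ and $\sum_s|\gamma_s|^2\le1$, then
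$$h_{B\cup C}^r(R')\le h_C^r(R')+\delta.$$

PROOF: Let $E$ be a projection on $V_B\otimes V_C$ of rank at most $r$, and let the matrices $\beta_t$ be an orthonormal basis of its range. Let $F$ be the spectral projection of $\sum_t\beta_t^\top\beta_t$, on $V_C$, for the eigenvalues above 1. This matrix has trace at most $r$, so $F$ has rank at most $r$. Hence $|EFR'|\le|FR'|\le h_C^r(R')$.

Put $\beta_t'=\beta_t(I-F)$, so that $\sum_t\beta_t'^\top\beta'_t\preceq I$. The block row $[\alpha'_1\ \alpha'_2\ \cdots]$ has operator norm at most $\delta$. Therefore
$$|E(I-F)R'|^2=\sum_t\Big|\sum_s\alpha'_s\beta_t'\gamma_s\Big|^2\le\delta^2\sum_{s,t}|\beta'_t\gamma_s|^2\le\delta^2.$$
Add the two bounds and maximize over $E$.

**⟨1⟩2.** Now take $A$ and $B$ as in the lemma, $C=J\setminus b$ and $D=(J\cup b)^c$. Write $R=\sum_s\alpha_s\otimes\gamma_s$, so that $\sum_s|\gamma_s|^2\le1$. Then
$$h_J^r((I-E_A)R)\le h_{J\setminus b}^r(R)+\delta.$$

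PROOF: By (1), step ⟨1⟩1 applies with $\alpha'_s=(I-E_A)\alpha_s$. By (H3), $h_C^r((I-E_A)R)\le h_C^r(R)$.

**⟨1⟩3.** $h_J^r(E_A(I-E_B)R)\le h_{J\cup b}^r(R)+\delta$.

PROOF: By (H2), $h_J^r=h_{A\cup D}^r$ and $h_D^r=h_{J\cup b}^r$. Apply ⟨1⟩1 to the partition $(B,A,D,C)$, with the matrices $\alpha'_s=(I-E_B)\alpha_s^\top E_A$ and $\gamma_s^\top$. Its hypothesis holds because
$$\sum_s\alpha_s'\alpha_s'^\top\preceq(I-E_B)\Big(\sum_s\alpha_s^\top\alpha_s\Big)(I-E_B)\preceq\delta^2I.$$
Then use (H3) for $h_D^r$.

**⟨1⟩4.** Q.E.D.

PROOF: Apply (H1) to $R=E_AE_BR+(I-E_A)R+E_A(I-E_B)R$. □

### A.3 Proof of Lemma 3.3

Define the *height* of a pattern as $p\cdot|\bigcup\mathcal B|+|\mathcal B|$. An incomplete pattern has height at most $p^2-1$.

**⟨1⟩1.** Let $R$ be $(\mathcal B,r_0)$-structured, with $\mathcal B$ incomplete, $|R|\le1$ and $r_0\ge m$. Let $0<\zeta<1$ and $\delta=\zeta/(5\cdot4^p)$. Then $R$ is the sum of a remainder of predictability at most $\zeta$ and at most $\delta^{-2}$ pieces. Each piece has norm at most 1 and is $(\mathcal B',3r_0/\delta^4)$-structured for some pattern $\mathcal B'$ of greater height.

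PROOF: Fix an uncovered leg $j$, and let $r=\lceil2m/\delta^4\rceil$. Apply the following moves to the current tensor, still called $R$, as long as one is available.

- *Split.* Suppose a block $b=A\sqcup B$ has $|E_AE_BR|>\delta$, with the projections (1) computed from the current $R$. Remove the piece $E_AE_BR$.
- *Grow.* Suppose a set $J\subseteq[p]$ contains $j$, crosses no block, and has $h_J^r(R)>\delta$. Let $E$ attain $h_J^r(R)$. Let $\Pi$ be the tensor product, over the blocks $b\subseteq J$, of the projections onto the column spaces of $R_b$. Remove the piece $\Pi ER$.

**⟨2⟩1.** Each move keeps $R$ $(\mathcal B,r_0)$-structured and lowers $|R|^2$ by more than $\delta^2$. So there are at most $\delta^{-2}$ moves.

PROOF: A split applies the orthogonal projection $I-E_AE_B$, which acts within one block; use (H3).

For a grow move, $\Pi R=R$, so the new tensor is $\Pi(I-E)R$. Its squared norm is at most $|R|^2-|ER|^2$. The blocks inside $J$ have rank at most $r_0$ because of $\Pi$. The other blocks are disjoint from $J$, so (H3) applies to them.

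**⟨2⟩2.** Each piece has the stated form.

PROOF: Each piece is a contraction of a tensor of norm at most 1.

A split piece has rank at most $r_0/\delta^2$ on $A$ and on $B$. Replacing $b$ by $A$ and $B$ raises the height by one.

A grow piece has rank at most $r$ on $J$, by (H3). Replace the blocks inside $J$ by $J$. This covers at least one new leg and loses fewer than $p$ blocks, so the height rises.

In both cases the other blocks keep their rank bound, by (H3).

**⟨2⟩3.** When no move is available, $h_J^r(R)\le2^{p+2}\delta$ for every $J\subseteq[p]$ containing $j$.

PROOF: We show that if $J$ crosses $c$ blocks, then $h_J^r(R)\le(2^{c+2}-3)\delta$. For $c=0$ this holds because no grow move is available. If $J$ crosses $b$, then $J\setminus b$ and $J\cup b$ both contain $j$ and cross $c-1$ blocks. Since no split is available, Lemma 3.2 and induction give
$$h_J^r(R)\le2(2^{c+1}-3)\delta+3\delta=(2^{c+2}-3)\delta.$$

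**⟨2⟩4.** Q.E.D.

PROOF: By Lemma 3.1, the final tensor has $\|R\|_{(m)}^2\le3^p(4^{p+2}+1)\delta^2\le\zeta^2$.

**⟨1⟩2.** Start from the empty pattern and run $p^2$ rounds, numbered from 0. Set $n_0=1$, $r_0=m$ and
$$\zeta_t=\frac{\varepsilon}{p^2n_t},\qquad\delta_t=\frac{\zeta_t}{5\cdot4^p},\qquad n_{t+1}=\frac{n_t}{\delta_t^2},\qquad r_{t+1}=\frac{3r_t}{\delta_t^4}.$$
In round $t$, apply ⟨1⟩1 with $\zeta_t$ and $r_t$ to every piece whose pattern is incomplete. After $t$ rounds there are at most $n_t$ pieces, each with rank bound $r_t$, and every incomplete pattern has height at least $t$.

PROOF: Induction on $t$.

**⟨1⟩3.** Q.E.D.

PROOF: After $p^2$ rounds every pattern is complete. The remainders have total predictability at most $\sum_tn_t\zeta_t=\varepsilon$. Since $n_{t+1}=25\cdot16^pp^4n_t^3/\varepsilon^2$, both $n_{p^2}$ and $r_{p^2}/m$ are at most $(2/\varepsilon)^{C_p}$, with $C_p=2^{O(p^2)}$. Finding a move takes $2^{O(p)}$ eigendecompositions. □

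### A.4 Proof of Theorem 3.4

**⟨1⟩1.** Let $L=\lceil2d^2/\varepsilon^2\rceil$. One can divide $g$ into independent parts $g_1,\dots,g_L$ and write
$$P=\mathbb EP+\sum_{J\subseteq[L],\ 1\le|J|\le d}R^J\big((g_c)_{c\in J}\big)+Q_0,$$
where each $R^J$ is multilinear with $|R^J|\le\|P\|_2$, and $\|Q_0\|_2\le\varepsilon\|P\|_2/2$.

PROOF: *Boolean prior.* Color the coordinates with $L$ colors, and let $g_c$ consist of the coordinates of color $c$. Under a random coloring, the quantity
$$\sum_T|\hat P(T)|^2\cdot\#\{\text{monochromatic pairs in }T\}$$
has mean at most $d^2\|P\|_2^2/(2L)\le\varepsilon^2\|P\|_2^2/4$. The method of conditional expectations finds a coloring that is at least as good. Put the monomials with a repeated color into $Q_0$, and group the others by their sets of colors.

*Gaussian prior.* The Hermite part $P^{=j}$ is a symmetric $j$-linear map $A_j$ applied to the $j$-th Wick power of $w$, and $\|P^{=j}\|_2^2=j!\,|A_j|^2$. Substitute $w=\sum_cg_c/\sqrt L$ and expand the Wick power multilinearly. Terms with different multisets of colors are orthogonal. For distinct colors the Wick product is the ordinary tensor product, so these terms give $R^J=j!\,L^{-j/2}A_j$ for $|J|=j$. Their total squared norm is
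$$\binom Lj(j!)^2L^{-j}|A_j|^2=\|P^{=j}\|_2^2\prod_{i<j}\Big(1-\frac iL\Big)\ge\Big(1-\frac{d^2}{2L}\Big)\|P^{=j}\|_2^2.$$
The remaining terms form $Q_0$.

**⟨1⟩2.** Assume $P\neq0$. Apply Lemma 3.3 to each $R^J/\|P\|_2$, with $V_0=\mathbb R^n$ and accuracy $\varepsilon/(2(L+1)^d)$, and scale back. Let $Q$ be the sum of $Q_0$ and all the remainders. Then (c) holds.

PROOF: There are at most $(L+1)^d$ sets $J$, and $I(S;(g_c)_{c\in J})\le m$ for each of them. Also $\|\mathbb E[Q_0\mid S]\|_2\le\|Q_0\|_2$.

**⟨1⟩3.** Q.E.D.

PROOF: Choose $K\le(2/\varepsilon)^{C_d}$ so that there are at most $K$ pieces in total and all rank bounds are at most $Km$. Add zero pieces if necessary.

Consider a piece $R'$ with complete pattern $\mathcal B$. For $b\in\mathcal B$, let the columns of $U_b$ be an orthonormal basis of the column space of $R'_b$, padded with zeros to $Km$ columns. Set
$$z_b=U_b^\top\bigotimes_{c\in b}g_c,\qquad X=\Big(\bigotimes_bU_b^\top\Big)R'.$$
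Then $X(z)=R'(g)$, $|X|=|R'|$ and $\mathbb Ez_bz_b^\top=U_b^\top U_b\preceq I$. The vectors $z_b$ are independent because the blocks are disjoint. □

## B Proofs for Section 4

### B.1 Proof of Lemma 4.1

**⟨1⟩1.** Give $\mathbb R^{M+2}$ the basis $e_0,e_1,\dots,e_M,e_*$. For $z\in\mathbb R^M$, put $\lambda=\max\{1,|z|/\sqrt M\}$ and $\bar z=z/\lambda$. Define
$$\psi=\frac{e_0}{\sqrt2}+\frac{\bar z}{\sqrt{2M}}+te_*,\qquad v=\psi^{\otimes\ell},$$
where $t\ge0$ makes $\psi$ a unit vector. For $j\in[M]$, let
$$a_j=\frac{2\sqrt M}{\ell}\sum_{s\le\ell}(e_0e_j^\top)_s,$$
where the subscript $s$ names the tensor factor acted on. Then $\langle v,a_jv\rangle=\bar z_j$. The Gram matrices of the families $(a_jv)_j$ and $(a_j^\top v)_j$ are, respectively,
$$\Gamma^-=\Big(1+\frac1\ell\Big)\bar z\bar z^\top,\qquad\Gamma^+=\frac{2M}\ell I+\Big(1-\frac1\ell\Big)\bar z\bar z^\top.$$

PROOF: We have $\langle v,a_jv\rangle=2\sqrt M\psi_0\psi_j=\bar z_j$. Separating equal from distinct tensor factors gives
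$$\langle a_iv,a_jv\rangle=\frac{4M}{\ell^2}\Big(\ell+\frac{\ell(\ell-1)}2\Big)\psi_i\psi_j,$$
$$\langle a_i^\top v,a_j^\top v\rangle=\frac{4M}{\ell^2}\Big(\frac\ell2\mathbf 1[i=j]+\frac{\ell(\ell-1)}2\psi_i\psi_j\Big).$$
Substitute $\psi_i\psi_j=\bar z_i\bar z_j/(2M)$.

**⟨1⟩2.** If $\mathbb Ezz^\top\preceq I$, then $\mathbb E\lambda\le2$, $\mathbb E[\lambda\Gamma^-]\preceq2I$ and $\mathbb E[\lambda\Gamma^+]\preceq(5M/\ell)I$.

PROOF: Use $\mathbb E\lambda^2\le1+\mathbb E|z|^2/M\le2$, together with $\lambda\bar z\bar z^\top\preceq zz^\top$ and $\ell\le M$.

**⟨1⟩3.** Let $k=\lceil q/2\rceil$. Build $v_b$ and $\lambda_b$ from $z_b$, and put $\mathbf v=\bigotimes_bv_b$. Define
$$B=\sum_{j_1,\dots,j_q}X_{j_1\cdots j_q}\,a_{j_1}^\top\otimes\dots\otimes a_{j_k}^\top\otimes a_{j_{k+1}}\otimes\dots\otimes a_{j_q},$$
$H(X)=(B+B^\top)/2$ and $W(z)=(\prod_b\lambda_b)\mathbf v\mathbf v^\top$. Then $\operatorname{tr}(H(X)W(z))=X(z)$.

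PROOF: By ⟨1⟩1, $\langle\mathbf v,B\mathbf v\rangle=X(\bar z_1,\dots,\bar z_q)$.

**⟨1⟩4.** Q.E.D.

PROOF: Independence and ⟨1⟩2 give $\mathbb E\operatorname{tr}W(z)\le2^q$. Next, $|H(X)\mathbf v|^2\le(|B\mathbf v|^2+|B^\top\mathbf v|^2)/2$. Each of these two squared norms has the form $\langle X,(\bigotimes_b\Gamma_b^{\pm})X\rangle$, with at most $k$ plus signs. Multiply by $\prod_b\lambda_b$ and take expectations factor by factor, using ⟨1⟩2. □

### B.2 Proof of Theorem 4.2

Let $D\le K(M+2)^{d\ell}$ be the order of the matrices $H_i$. Write $\operatorname{av}_i$ for the average over $i\le2n$. Put $\pi_i=\pi_S(x_i)$ and $\varphi_i(u)=\varphi(u,y_i)$.

**⟨1⟩1.** There is a matrix $W^*\in\mathcal W$, determined by $S$ and the inputs, with
$$\mathbb E\operatorname{av}_i|u_i(W^*)-\pi_i|\le3\varepsilon/8.$$

PROOF: The inputs are independent of $(g,S)$, so Theorem 3.4 and Lemma 4.1 apply conditionally on them. Note that $\mathbb E\|P\|_2^2\le4\cdot2n$. Let
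$$\bar W=\mathbb E\Big[\bigoplus_kW(z_k)\ \Big|\ S,\text{ inputs}\Big].$$
Then $\pi_i-u_i(\bar W)=\mathbb E[Q_i\mid S,\text{inputs}]$. By Theorem 3.4(c) and Cauchy–Schwarz,
$$\mathbb E\operatorname{av}_i|u_i(\bar W)-\pi_i|\le2\cdot\varepsilon/16.$$

By Lemma 4.1 and Theorem 3.4(a), each of the two terms in (2), evaluated at $\bar W$, has expectation at most $(\varepsilon/16)^2$. By Markov's inequality, $\Pr[\bar W\notin\mathcal W]\le2(\varepsilon/16)^2$. Take $W^*=0$ on this event, and $W^*=\bar W$ otherwise. Since $\mathbb E\operatorname{av}_i(\pi_i-c_i)^2\le4$, this event contributes at most $2\sqrt2\,\varepsilon/16\le\varepsilon/4$.

**⟨1⟩2.** For fixed inputs, any $T\subseteq[2n]$ and uniform signs $\sigma_i$,
$$\mathbb E_\sigma\sup_{W\in\mathcal W}\sum_{i\in T}\sigma_iu_i(W)\le2\sqrt{n\tau\nu\ln(1+D)}.$$

PROOF: We follow the method of [Oli10]. For $\theta>0$, let
$$Z=\sum_{i\in T}\Big(\theta\sigma_iH_i-\frac{\theta^2}2H_i^2\Big).$$
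Since $\cosh(\theta H_i)e^{-\theta^2H_i^2/2}\preceq I$, applying Golden–Thompson to one summand at a time gives $\mathbb E\operatorname{tr}e^Z\le D$. By Jensen's inequality, $\mathbb E\max\{0,\lambda_{\max}(Z)\}\le\ln(1+D)$.

For $W\in\mathcal W$, constraint (2) gives
$$\sum_{i\in T}\sigma_i\operatorname{tr}(H_iW)=\frac{\operatorname{tr}(ZW)}\theta+\frac\theta2\sum_{i\in T}\operatorname{tr}(H_i^2W)\le\frac\tau\theta\max\{0,\lambda_{\max}(Z)\}+\theta n\nu.$$
The offsets $c_i$ contribute zero in expectation. Take expectations and optimize $\theta$.

**⟨1⟩3.** Let $\mathrm{train}(W)$ be the average of $\varphi_i(u_i(W))$ over the $n$ examples used in step 4 of the learner. Let $\mathrm{test}(W)$ be the average over the other $n$, which include the query. Then $\mathbb E\varphi(\hat u,y)=\mathbb E\,\mathrm{test}(\hat W)$, and
$$\mathbb E\sup_{W\in\mathcal W}\big(\mathrm{test}(W)-\mathrm{train}(W)\big)\le4\sqrt{\tau\nu\ln(1+K(M+2)^{d\ell})/n}.$$

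PROOF: Given $(g,S)$ the examples are exchangeable. So, conditionally on $(g,S)$ and the shuffled list of examples, the training positions form a uniform $n$-subset, and the query is uniform in its complement. Under this conditioning $\mathcal W$ is fixed, and $\hat W$ depends only on the set of training positions. This proves the equality.

Generate the subset by taking a uniform perfect matching of $[2n]$ and choosing one member of each pair by a uniform sign. For a fixed matching, the supremum is at most $1/n$ times a sum of two Rademacher suprema of losses, one for each side of the matching. Apply Imported Theorem 2.5(b) and ⟨1⟩2 to each.

**⟨1⟩4.** Q.E.D.

PROOF: Take
$$n=\Big\lceil\frac{64\,\tau\nu\ln(1+K(M+2)^{d\ell})}{\varepsilon^2}\Big\rceil.$$
This satisfies (3) and makes the bound in ⟨1⟩3 at most $\varepsilon/2$. The matrix $W^*$ does not depend on the training positions. Therefore
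$$\mathbb E\varphi(\hat u,y)\le\mathbb E\,\mathrm{train}(W^*)+\frac\varepsilon8+\frac\varepsilon2\le\mathbb E\operatorname{av}_i\varphi_i(\pi_i)+\varepsilon,$$
where the last step uses ⟨1⟩1.

For the running time, write constraint (2) as $\operatorname{tr}(\Theta W)\le1$ and substitute $W'=\Theta^{1/2}W\Theta^{1/2}$. The feasible set becomes $\{W'\succeq0:\operatorname{tr}W'\le1\}$. Since $\Theta\succeq I/\tau$ and $\Theta\succeq H_i^2/(2n\nu)$, each matrix $\Theta^{-1/2}H_i\Theta^{-1/2}$ has operator norm at most $\sqrt{2n\nu\tau}$. Projected subgradient descent therefore reaches accuracy $\varepsilon/8$ in time $\mathrm{poly}(n,D,\tau,\nu,1/\varepsilon)$. □

### B.3 Proof of Theorem 4.3

If $\Delta>1$, predict 0. Otherwise $\mathbb E\tilde f_x(w)^2\le4$.

**⟨1⟩1.** The number $\rho=\|y-\pi_S(x)\|_2$ satisfies $\rho^2\le\mathcal L(S)+\Delta\le2$.

PROOF: By orthogonality, $\rho^2=\mathcal L(S)+\|\mathbb E[f_x(w)-\tilde f_x(w)\mid S,x]\|_2^2$.

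**⟨1⟩2.** Let $\Lambda=16/\varepsilon$, and write $[u]$ for $u$ clipped to $[-\Lambda,\Lambda]$. Let $\omega(t)=t^2$ for $|t|\le2\Lambda$, and $\omega(t)=4\Lambda|t|-4\Lambda^2$ otherwise. Then $\omega$ is convex and $4\Lambda$-Lipschitz, and
$$([u]-[y])^2\le\omega(u-[y])\le(u-[y])^2,\qquad\|y-[y]\|_2\le1/\Lambda.$$

PROOF: Use $|[u]-[y]|\le\min\{|u-[y]|,2\Lambda\}$ and $(y-[y])^2\le y^4/\Lambda^2$.

**⟨1⟩3.** Q.E.D.

PROOF: Apply Theorem 4.2 with $\varphi(u,y)=\omega(u-[y])/(4\Lambda)$ and accuracy $\Lambda^{-3}$, and output $[\hat u]$. Then
$$\|[\hat u]-y\|_2\le\sqrt{(\rho+1/\Lambda)^2+4/\Lambda^2}+1/\Lambda\le\rho+\varepsilon/4.$$
Since $\rho\le\sqrt2$, the square of this is at most $\rho^2+\varepsilon$. □

### B.4 Proof of Corollary 4.4

Write the labels as $\pm1$. Condition on the first $m$ inputs, and let $U$ be the set of the at most $\kappa m$ parameters that they touch. Put $\tilde f_x(w)=\operatorname{sign}\mathbb E[f_x(w)\mid w_U]$, with $\operatorname{sign}0=1$. This function depends on at most $\kappa$ bits, so it has degree at most $\kappa$ and its coefficients are computable.

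**⟨1⟩1.** Averaged over the first $m$ inputs, $\Pr[\tilde f_x(w)\ne y]\le R_m^*$.

PROOF: Given the inputs and $w_U$, the first $m$ labels are independent of $y$. So $\tilde f_x(w)$ is an optimal classifier given the inputs, those labels and $w_U$. The Bayes predictor sees only part of this information.

**⟨1⟩2.** Q.E.D.

PROOF: Apply Theorem 4.2 to the remaining examples, with $\varphi(u,y)=|u-y|$ and the $\kappa m$-advice $S=w_U$. Here $\pi_S(x)=\tilde f_x(w)$, so $\mathbb E|\hat u-y|\le2R_m^*+\varepsilon$. Output a random sign whose mean is $\hat u$ clipped to $[-1,1]$. It errs with probability at most $\mathbb E|\hat u-y|/2$. □

## C Proofs for Sections 5 and 6

### C.1 Proof of Theorem 5.1

**⟨1⟩1.** Part (a) holds.

PROOF: Predict $\theta$ times the Bayes label. The loss is
$$1-2\theta(1-2R_m^*)+\theta^2=1-\theta^2+4\theta(R_m^*-\eta).$$
Apply Imported Theorem 2.6.

**⟨1⟩2.** Part (b) holds.

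PROOF: With probability at least $1-n/\binom Nd$, the query differs from every input of the context. Given such inputs, $y$ is orthogonal to the constants and to all the context labels. So the conditional loss is at least 1.

**⟨1⟩3.** Q.E.D.

PROOF: For (c), clip the prediction $\hat y$ to $[-1,1]$, which does not increase the loss. Hold out one example as the query, and accept with probability $(1+y\hat y)/2$. On uniform labels this test accepts with probability $1/2$. So its advantage is at least $\mathbb E[y\hat y]/2\ge(1-\text{loss})/4$. By Hypothesis 2.7 the advantage is $o(1)$. □

### C.2 Proof of Proposition 6.1

Let $\Phi(w)$ list the orthonormal basis polynomials of degree at most $d$. Write $f_x(w)=\langle\Phi(w),\Psi(x)\rangle$, so that $|\Psi(x)|\le1$. Let $S$ be a separate context of $m$ examples, and let $v=\mathbb E[\Phi(w)\mid S]$. The predictor $\langle v,\Psi(x)\rangle$ has loss $\mathcal L_m^*\le1$.

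**⟨1⟩1.** $\mathbb E|v|^2\le(2+4m/d)^d$.

PROOF: Fix the inputs of $S$. Let a label sequence $s$ have probability $p_s>0$ and posterior mean $v_s$. For $q\ge2$, Hölder's inequality and hypercontractivity give
$$|v_s|^2=\mathbb E[\langle v_s,\Phi(w)\rangle\mid s]\le p_s^{-1/q}(q-1)^{d/2}|v_s|.$$
There are at most $2^m$ sequences, so by concavity
$$\sum_sp_s|v_s|^2\le(q-1)^d\sum_sp_s^{1-2/q}\le(q-1)^d\,2^{2m/q}.$$
Take $q=2+2m/d$.

**⟨1⟩2.** Let $\mu=\varepsilon/8$ and $v_1=0$. Put $e_t=y_t-\langle v_t,\Psi(x_t)\rangle$ and $v_{t+1}=v_t+\mu e_t\Psi(x_t)$. With $\bar e_t=y_t-\langle v,\Psi(x_t)\rangle$,
$$\sum_{t\le n}e_t^2\le\frac1{1-\mu}\sum_{t\le n}\bar e_t^{\,2}+\frac{|v|^2}\mu.$$

PROOF: This is the bound of [CLW96]. It follows by summing
$$|v_{t+1}-v|^2-|v_t-v|^2\le2\mu e_t(\bar e_t-e_t)+\mu^2e_t^2\le-\mu e_t^2+\frac{\mu}{1-\mu}\bar e_t^{\,2}.$$

**⟨1⟩3.** Q.E.D.

PROOF: Predict with the average of $v_1,\dots,v_n$, which is linear in the labels. By convexity and the two previous steps, its loss is at most
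$$\frac{\mathcal L_m^*}{1-\mu}+\frac{(2+4m/d)^d}{\mu n}\le\mathcal L_m^*+\varepsilon.$$
□

### C.3 Proof of Corollary 6.2

**⟨1⟩1.** The mean squared norm of $f_x$ above degree $d$ is at most $\varepsilon/4$, for some $d=O(1+s/\varepsilon)$ in case (a) and some $d=O(1/\varepsilon^2)$ in case (b).

PROOF: In case (a) it is at most $s/(d+1)$. In case (b), use Imported Theorem 2.5(d).

**⟨1⟩2.** A degree-$d$ surrogate with error $\varepsilon/2$ can be computed in polynomial time.

PROOF: There are at most $(N+1)^d$ orthonormal basis polynomials $\chi$ of degree at most $d$. Estimate each coefficient by averaging $f_x(w')\chi(w')$ over independent tasks $w'$ from the prior. By Cauchy–Schwarz and hypercontractivity, $\mathbb E[f_x(w')^2\chi(w')^2]\le3^d$. So $\lceil4\cdot3^d(N+1)^d/\varepsilon\rceil$ tasks give total mean squared error at most $\varepsilon/4$. This error is orthogonal to the part of $f_x$ above degree $d$.

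Use fresh tasks for each input, and regard them as part of that input. This does not change $\mathcal L(S)$.

**⟨1⟩3.** Q.E.D.

PROOF: Apply Theorem 4.3 with $\ell=1$ and accuracy $\varepsilon/2$. □
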